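# A Sharp Threshold for Near-Optimal Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with greedy updates can take exponentially many iterations. Optimal policy improvement instead moves to the best policy allowed by a constraint, and we ask when this helps. We consider discounted Markov Decision Processes (MDPs) with $n$ states, $q$ actions, bounded rewards and a full-support initial distribution. An update is *near-optimal* if it obtains a constant fraction of the largest increase in expected return attainable by changing $k$ states. If $k/n$ exceeds $(q-1)/(2q)$ by a fixed margin, every near-optimal sequence converges in a number of updates that is quasi-polynomial in $n$ and in the *logarithms* of the horizon, the inverse accuracy and the inverse smallest initial probability. The constant is sharp: for fixed $q$ and every smaller positive fraction, a sequence that always obtains $1/12$ of the best increase can need $2^{\Omega(n)}$ updates. For exactly optimal updates, we construct two-action MDPs that need $2^{\Omega(n)}$ updates for every $k$ up to a small constant fraction of $n$.

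## 1 Introduction

Reinforcement Learning (RL) algorithms repeatedly replace a policy by a better one. The standard update is greedification, which can need exponentially many iterations even with exact evaluation (Fearnley, 2010; Hollanders et al., 2012; Zhong & Ye, 2026).

Oren et al. (2026) propose designing updates that are optimal under the agent's constraints. Their first constraint restricts the set of states at which the policy may change, and they show that the best such update solves an induced MDP. This describes a single update. It leaves open whether an optimal update gives a fast *process*, and how many states it must be allowed to change.

We study this question when each update may choose any $k$ of the $n$ states. For updates that are optimal up to a constant factor, the answer is governed by

$$\kappa_q=\frac{q-1}{2q},$$

where $q$ is the number of actions. A fixed margin above $k=\kappa_q n$, every such process reaches a given accuracy in quasi-polynomially many updates on MDPs of polynomial size with full initial support (Theorem 1). Slightly more than half of the states therefore always suffices, and slightly more than a quarter suffices with two actions. For fixed $q$ and any smaller positive fraction, some process that is optimal up to a factor of 12 needs exponentially many updates (Theorem 2).

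We then show that exact optimality does not remove the exponential regime. On one family of two-action MDPs, for every $k$ up to a small constant fraction of $n$, the optimal $k$-state update just advances $k$ steps along an exponentially long path (Theorem 3).

All bounds assume exact evaluation and count updates. They do not bound the cost of computing an update.

## 2 Preliminaries

An MDP has a set $\mathcal S$ of $n\ge2$ states, $q\ge2$ actions per state, rewards in $[-1,1]$ and a discount $\gamma\in(0,1)$. Its initial distribution $\rho$ has smallest entry $\rho_{\min}>0$. It has *polynomial size* if all its data are rationals with $\mathrm{poly}(n)$ bits. Logarithms are in base two.

Policies are deterministic unless stated otherwise. We write $P_\pi$, $V^\pi$ and $A^\pi$ for the transition matrix, value and advantage of $\pi$. The objective is $\mathcal J^\pi=\mathbb E_{s\sim\rho}V^\pi(s)$, with maximum $\mathcal J^*$. Let $d(\pi,\sigma)$ be the number of states at which two policies differ, and put

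$$G_k(\pi)=\max_{d(\pi,\sigma)\le k}\mathcal J^\sigma-\mathcal J^\pi .$$

Fixing the policy outside a set of states leaves an MDP, which has a deterministic optimal policy. So $G_k(\pi)$ is the increase obtained by applying the operator of Oren et al. (2026, Theorem 1) to the best set of $k$ states. Allowing stochastic policies does not change it.

**Definition 1 (Near-Optimal Improvement).** Let $\alpha\in(0,1]$. A sequence of policies is *$(k,\alpha)$-optimal* if, for every $t$,

$$d(\pi_t,\pi_{t+1})\le k\qquad\text{and}\qquad \mathcal J^{\pi_{t+1}}-\mathcal J^{\pi_t}\ge\alpha\,G_k(\pi_t).$$

Some action has advantage at least $(1-\gamma)(\mathcal J^*-\mathcal J^\pi)$. Switching to it shows that

$$G_1(\pi)\ge(1-\gamma)\rho_{\min}(\mathcal J^*-\mathcal J^\pi). \tag{1}$$

This gives an iteration bound that is nearly linear in the horizon $1/(1-\gamma)$. The question is when that dependence can be avoided.

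## 3 A Threshold for Policy Improvement

### 3.1 Fast Improvement above the Threshold

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, such that the following holds. Let $k>(\kappa_q+\varepsilon)n$, let $\xi\in(0,1]$, and put*

$$L=\log\frac{4}{(1-\gamma)\rho_{\min}\,\xi}.$$

*Every $(k,\alpha)$-optimal sequence satisfies $\mathcal J^*-\mathcal J^{\pi_T}\le\xi$ whenever*

$$T\ge\alpha^{-2}\,2^{(\log (nL))^{C}}.$$

**Intuition:** To capture part of the superiority of $\sigma$ over $\pi$, an update needs about one change for each direction in which the occupancy flow of $\sigma$ is much larger than that of $\pi$. This count and its reverse sum to at most $d(\pi,\sigma)$. In a long sequence, the average distance is at most about $2\kappa_q n$. If progress is slow, later policies must therefore dominate earlier ones in a clear majority of these directions. The count can be estimated from small pieces of a maximum spanning tree, so two players holding one iterate each could cheaply decide which came first. A communication lower bound then limits the number of iterates. The proof is in Appendix A.1.

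### 3.2 The Threshold Is Sharp

**Theorem 2.** *Fix $q\ge2$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$ and all integers $k$ with $\varepsilon n\le k\le(\kappa_q-\varepsilon)n$, the following holds. Some MDP of polynomial size, with $n$ states, $q$ actions and uniform $\rho$, has a $(k,\frac1{12})$-optimal sequence satisfying*

$$\mathcal J^*-\mathcal J^{\pi_t}>1\qquad\text{for all }t\le2^{cn}.$$

*No update in this sequence decreases the value of any state.*

**Intuition:** A small part of the MDP declares a number and is rewarded for it. The remaining states store that number in an error-correcting code. Each stored action is affordable only if its state is visited rarely enough. Declaring a noticeably larger number sends too much flow to nearly a $\kappa_q$ fraction of the states, which is more than one update can repair. The proof is in Appendix A.3.

## 4 Exactly Optimal Improvement under Smaller Budgets

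Theorem 2 uses the freedom left by $\alpha<1$. The next result leaves none: the best update is unique and is best at all states simultaneously, as Definition 3 of Oren et al. (2026) requires.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all large $n$, some two-action MDP of polynomial size with $n$ states and uniform $\rho$ has policies $\pi_0,\dots,\pi_T$, $T\ge n2^{cn}$, with the following properties.*

1. *Consecutive policies differ at one state, and $\mathcal J^{\pi_{\tau+1}}>\mathcal J^{\pi_\tau}+1$.*
2. *Let $1\le k\le cn$ and $\tau\le T-k$. If $d(\pi_\tau,\sigma)\le k$ and $\sigma\ne\pi_{\tau+k}$, then $V^\sigma(s)<V^{\pi_{\tau+k}}(s)$ at every state except one absorbing state of value zero.*

*Hence, for every such $k$, optimal improvement from $\pi_0$ visits $\pi_0,\pi_k,\pi_{2k},\dots$ and needs at least $2^{cn}$ updates to come within $1$ of $\mathcal J^*$.*

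**Intuition:** Four regions take turns holding an encoded counter. The code prevents an update from jumping ahead. Rare transitions, with rapidly decreasing probabilities, inspect the states that must change to write the next number into the next region. The optimal update spends its whole budget on the next $k$ of these changes. The proof is in Appendix A.4.

**Remark.** We do not determine the threshold for exactly optimal updates. With two actions, they can be exponentially slow for $k\le cn$ and are fast for $k>(\frac14+\varepsilon)n$.

## 5 Connections to Prior Work

**Iteration complexity.** Optimizing on a subset of states is also known as time aggregation (Cao et al., 2002). For $k=1$, optimal improvement is the greatest-improvement pivot rule. It is exponential on linear programs (Jeroslow, 1973) and on MDPs (Disser & Mosis, 2023), and Disser et al. (2025) treat broader classes of single-switch rules. Theorem 3 raises the number of jointly optimized switches from one to a constant fraction of the states.

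The classical upper bounds for policy iteration are polynomial in the horizon (Ye, 2011; Scherrer, 2016). Greedification at *all* states is exponential even on deterministic two-action MDPs of polynomial size (Zhong & Ye, 2026). With uniform $\rho$, Theorem 1 separates it from optimal improvement on just over a quarter of the states.

**The constant.** In an exactly optimal sequence that has not yet converged, iterates at least two steps apart have distance greater than $k$. The Plotkin bound therefore limits its length when $k>(2\kappa_q+\varepsilon)n$. Theorem 1 halves this budget and allows approximate updates. The constant $\kappa_q$ also occurs in the work of Gowers & Long (2021) on sequences of tuples in which each later tuple exceeds each earlier one in many coordinates.

**Borrowed techniques.** Singular values of rescaled constraint matrices are used for interior point methods by Allamigeon et al. (2022). Estimating a spanning tree from small components is due to Chazelle et al. (2005). Our lower bounds use the recursive code of Spielman (1996) and the distance amplification of Alon et al. (1992). Cycles that pay off only when completely closed appear in Fearnley (2010) and Friedmann et al. (2011), and Fearnley & Savani (2015) pass a computation between copies of a circuit. The path in Theorem 3 is an MDP analogue of the long paths of Horn et al. (1994).

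## 6 Conclusions and Future Work

Near-optimality of each update guarantees a fast process once updates may change more than a $\kappa_q$ fraction of the states, by a fixed margin. For updates that obtain $1/12$ of the best increase, no smaller fraction suffices. With a sufficiently small constant fraction, even exactly optimal updates can be exponentially slow.

It remains open where the threshold lies for $\alpha=1$, and whether the bound in Theorem 1 can be made polynomial in $n$ and $L$.

## A Proofs

### A.1 Fast improvement above the threshold

Let $\mu^\pi=\rho(I-\gamma P_\pi)^{-1}$ be the row vector of occupancies. Its entries lie in $[\rho_{\min},1/(1-\gamma)]$. Put

$$M_\pi=\operatorname{diag}(\mu^\pi)(I-\gamma P_\pi),\qquad\text{so that}\qquad \mathbf 1M_\pi=\rho ,$$

where $\mathbf 1$ is the all-ones row vector.

For policies $\pi,\sigma$, let $\Delta$ be the set of states at which they differ, and let $W=M_\sigma M_\pi^{-1}$. For $i\notin\Delta$, row $i$ of $W$ is $w_i=\mu^\sigma_i/\mu^\pi_i$ times the $i$th unit vector. Thus $W$ is block triangular. Since $\mathbf 1W=\mathbf 1$, its principal block on $\Delta$ satisfies $\mathbf 1W_\Delta=\mathbf 1$.

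Fix an integer $h\ge1$, to be chosen below. Let $\lambda_1,\dots,\lambda_{|\Delta|}$ be the singular values of $W_\Delta$, and define

$$f(z)=\min\Big\{1,\max\Big\{0,\frac{\log z}{h}\Big\}\Big\},\qquad \Gamma(\pi,\sigma)=\sum_i f(\lambda_i).$$

Exchanging the policies inverts $W_\Delta$. Since $f(z)+f(1/z)\le1$,

$$\Gamma(\pi,\sigma)+\Gamma(\sigma,\pi)\le d(\pi,\sigma). \tag{2}$$

#### A.1.1 A small value of $\Gamma$ gives a good update

**Lemma 1.** *If $\Gamma(\pi,\sigma)<k$, then $G_k(\pi)\ge(\mathcal J^\sigma-\mathcal J^\pi)/(3n2^h)$.*

*Proof.* Assume $\Delta\neq\emptyset$. Let $u\ge0$ be a row vector supported on $\Delta$ with $uW_\Delta\le\mathbf 1$, and put $y=\mathbf 1-uW$. Assign flow $u_i\mu_i^\sigma$ to the action $\sigma(i)$ and flow $y_i\mu_i^\pi$ to $\pi(i)$. The flow equations hold because $uM_\sigma+yM_\pi=\rho$.

These flows are nonnegative on $\Delta$. Outside $\Delta$ they are obtained by propagating a nonnegative inflow under $\pi$, so they are nonnegative there too. They are therefore the occupancies of a stochastic policy that agrees with $\pi$ outside the support of $u$. By the performance difference identity, this policy increases the objective by

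$$\ell(u)=\sum_{i\in\Delta}u_i\,\mu_i^\sigma A^\pi(i,\sigma(i)).$$

Note that $\ell(\mathbf 1)=\mathcal J^\sigma-\mathcal J^\pi$.

At most $k-1$ singular values exceed $2^h$. Write $W_\Delta=B+E$ with $\operatorname{rank}B\le k-1$ and $\|E\|_2\le2^h$. Maximize $\ell$ over the polytope

$$\Big\{u\in\mathbb R_{\ge0}^\Delta:\ uB=\mathbf 1B,\ \sum_iu_i=|\Delta|\Big\}.$$

An optimal vertex $u$ has at most $k$ nonzero entries and satisfies $\ell(u)\ge\ell(\mathbf 1)$. Moreover, $uW_\Delta=\mathbf 1+(u-\mathbf 1)E$ has entries at most $1+2n2^h\le3n2^h$. Apply the construction above to $u/(3n2^h)$. ∎

#### A.1.2 Spanning trees determine $\Gamma$

Add a vertex $\dagger$ to $\mathcal S$ and define the edge weights

$$x^\pi_{ij}=\gamma\mu_i^\pi P_\pi(i,j)\quad(j\neq i),\qquad x^\pi_{i\dagger}=(1-\gamma)\mu_i^\pi .$$

With the convention $v_\dagger=0$, we have $(M_\pi v)_i=\sum_jx^\pi_{ij}(v_i-v_j)$.

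For $b\in\{0,h\}$, let $\mathcal G_b$ be the undirected multigraph with one edge for each positive weight $x^\pi_{ij}$ and one for each positive weight $2^{-b}x^\sigma_{ij}$. The *level* of an edge is the floor of the logarithm of its weight. Let $\Psi_b$ be the largest total level of a spanning tree of $\mathcal G_b$.

**Lemma 2.** *With an absolute implied constant,*

$$\Gamma(\pi,\sigma)=\frac{\Psi_0-\Psi_h}{h}-\sum_{i\notin\Delta}f(w_i)+O\Big(\frac{n\log n}{h}\Big).$$

*Proof.* Fix $b$ and put $a=2^{-b}$, $M=M_\pi+aM_\sigma$ and $x=x^\pi+ax^\sigma$. The matrix $M$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $M^{-1}\ge0$. We first show that every column $v$ of $M^{-1}$ satisfies, at every state $i$,

$$\sum_jx_{ij}(v_j-v_i)^+\le\sum_jx_{ij}(v_i-v_j)^+\le1. \tag{3}$$

The first inequality is $(Mv)_i\ge0$. For the second, let $v'=\min(v,v_i)$ entrywise. At a state $l$ with $v_l\ge v_i$, every term of $(Mv')_l$ is nonnegative. At any other state, $(Mv')_l\ge(Mv)_l\ge0$. Since $\mathbf 1M\ge0$, we obtain

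$$(Mv')_i\le\mathbf 1Mv'\le\mathbf 1Mv=1.$$

The left side is the middle sum in (3).

*Trees.* By the directed matrix-tree theorem, $\det M$ is a sum of at most $(2n)^n$ products of weights of spanning trees of $\mathcal G_b$. Conversely, let $F$ be a spanning tree. Let $N_F$ be the matrix mapping $v$ to the $n$ differences $v_i-v_j$ along $F$, each multiplied by its edge weight. Then $|\det N_F|$ is the product of these weights. By (3), the entries of $N_FM^{-1}$ lie in $[-1,1]$, so Hadamard's inequality gives $|\det N_F|\le n^{n/2}\det M$. Hence

$$\log\det M=\Psi_b+O(n\log n).$$

*Singular values.* By (3), the entries of $(I+aW)^{-1}=M_\pi M^{-1}$ lie in $[-1,1]$. Its principal block on $\Delta$ is $(I+aW_\Delta)^{-1}$. The $i$th singular value of $I+aW_\Delta$ is therefore at least $1/n$. It is also within $1$ of $a\lambda_i$, so it is within a factor $2n$ of $\max(1,a\lambda_i)$.

Now use $\det M=\det M_\pi\cdot\det(I+aW_\Delta)\prod_{i\notin\Delta}(1+aw_i)$ to obtain

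$$\Psi_b=\log\det M_\pi+\sum_i(\log\lambda_i-b)^++\sum_{i\notin\Delta}(\log w_i-b)^++O(n\log n).$$

Subtract the case $b=h$ from the case $b=0$ and divide by $h$. ∎

From now on, fix $h=O(\varepsilon^{-1}\log n)$ so that the error in Lemma 2 is at most $\varepsilon n/10$ and $1/h\le\varepsilon/10$.

**Lemma 3.** *Two players who know the MDP and hold $\pi$ and $\sigma$, respectively, can estimate $\Gamma(\pi,\sigma)$ with error less than $\varepsilon n/2$, with probability at least $2/3$. They use public randomness, $O_\varepsilon(1)$ messages and $O_\varepsilon(\log(nL))$ bits.*

*Proof.* For a vertex $v$ and an integer $z$, let $N_b(v,z)$ be the size of the component of $v$ formed by the edges of $\mathcal G_b$ of level at least $z$. A maximum spanning tree has exactly $n+1-\sum_v1/N_b(v,z)$ such edges. Thus

$$\frac{\Psi_0-\Psi_h}{h}=\sum_v\frac1h\sum_{z\in\mathbb Z}\Big(\frac1{N_h(v,z)}-\frac1{N_0(v,z)}\Big). \tag{4}$$

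We have $N_0(v,z+h)\le N_h(v,z)\le N_0(v,z)$. By telescoping, every nonincreasing function $g$ with values in $[0,\beta]$ satisfies

$$0\le\frac1h\sum_z\big(g(N_h(v,z))-g(N_0(v,z))\big)\le\beta .$$

Put $D=\lceil20/\varepsilon\rceil$, and let $y_v$ be the term of $v$ in (4) with all component sizes capped at $D$. Taking $g(N)=1/\min(N,D)$ shows that $y_v\in[0,1]$. Taking $g(N)=\min(1/N,1/D)$ shows that the cap changes the term by at most $1/D$. The total change is at most $\varepsilon n/10$.

The players compute $y_v$ by running at most $D-1$ steps of Prim's algorithm from $v$ in both graphs. This suffices because $N_b(v,z)>j$ exactly when the first $j$ chosen edges all have level at least $z$. In each step, each player announces the endpoints and level of their heaviest edge across the current cut. Every cut separates some state from $\dagger$, so this edge has unshifted weight between $(1-\gamma)\rho_{\min}$ and $1/(1-\gamma)$. An announcement therefore takes $O(\log(nL))$ bits.

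For a state $i$, the players decide whether $i\in\Delta$ by a randomized equality test. They find $f(w_i)$ to within $1/h$ by exchanging $\lfloor\log\mu_i^\pi\rfloor$ and $\lfloor\log\mu_i^\sigma\rfloor$.

Sampling $O(\varepsilon^{-2})$ vertices estimates the two sums with combined sampling error at most $\varepsilon n/10$, with probability at least $5/6$. With $O_\varepsilon(1)$ bits, all equality tests succeed with probability at least $5/6$. The four errors add to at most $4\varepsilon n/10$. ∎

#### A.1.3 Proof of Theorem 1

We use the following lower bound (Miltersen et al., 1998; Sen & Venkatesh, 2008). *For fixed $r$, a public-coin protocol with $r$ messages that decides whether $i<j$ for $B$-bit integers, with error at most $1/3$, needs $\Omega_r(B^{1/r})$ bits.*

Write $\mathcal J_t=\mathcal J^{\pi_t}$ and suppose that $\mathcal J^*-\mathcal J_T>\xi$. By (1), every increase before time $T$ is at least $\alpha(1-\gamma)\rho_{\min}\xi$. Put

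$$K=3n2^h/\alpha,\qquad w=1+\lceil K(2L+1/\alpha)\rceil,$$

and divide time into $N=\lfloor T/w\rfloor$ consecutive windows of $w$ updates.

A window ending at time $t'$ contains a time $t<t'$ with

$$\mathcal J_{t+1}-\mathcal J_t<(\mathcal J_{t'}-\mathcal J_t)/K .$$

Otherwise its last increase would be at most $2(1-1/K)^{w-1}/(1-\gamma)$, which is smaller than the bound above. Select one such $\pi_t$ in each window. If $\pi$ is selected before $\sigma$, then $G_k(\pi)<(\mathcal J^\sigma-\mathcal J^\pi)/(3n2^h)$, so Lemma 1 gives

$$\Gamma(\pi,\sigma)\ge k>(\kappa_q+\varepsilon)n. \tag{5}$$

Call two policies *far* if their distance exceeds $(2\kappa_q+\varepsilon)n$. Among $s=\lceil1/\varepsilon\rceil+1$ policies, the fraction of pairs that disagree at a given state is at most $\frac{s}{s-1}(1-\frac1q)\le2\kappa_q+\varepsilon$. So no $s$ policies are pairwise far. By the Ramsey bound $R(s,N')\le (N')^{s-1}$, the selected policies contain a subsequence $\sigma_1,\dots,\sigma_{N'}$ with $N'\ge\lfloor N^{1/s}\rfloor$ and no far pair.

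By (2) and (5), $\Gamma(\sigma_i,\sigma_j)$ exceeds $(\kappa_q+\varepsilon)n$ if $i<j$ and is at most $\kappa_qn$ if $i\ge j$. Lemma 3 thus gives a protocol for deciding whether $i<j$. The communication bound yields $\log N'\le(\log(nL))^{O_\varepsilon(1)}$. Since $T<w(N+1)$ and $w\le\alpha^{-2}n^{O(1/\varepsilon)}L$, the theorem follows. ∎

### A.2 Tools for the lower bounds

#### A.2.1 From rounds to discounting

Both constructions designate some states as *hubs*. Under every policy, a hub is reached almost surely from every state. A *round* runs from one visit to a hub until the next. Each policy induces a Markov chain on the hubs, and the *rate* of a recurrent class is its long-run reward per round. Let $g^\sigma(s)$ be the expected rate of the class reached from $s$.

**Lemma 4.** *Suppose such a process has rational data of polynomial bit length, and let $B=\mathrm{poly}(n)$. After adding one absorbing state of value zero, it can be turned into a discounted MDP of polynomial size such that, for some $\Lambda\ge2^B$,*

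$$|V^\sigma(s)/\Lambda-g^\sigma(s)|\le2^{-B}$$

*for all policies and all non-absorbing states. Distinct values of $g^\sigma(s)$ differ by at least $2^{-\mathrm{poly}(n)}$, independently of $B$.*

*Proof.* Divide all rewards by a bound $R\ge1$ on their absolute values. Let each hub action move to the absorbing state with probability $\beta$, and set $\gamma=1-\beta^2$ and $\Lambda=1/(R\beta)$.

Without the discount, $R\beta$ times the expected total reward tends to $g^\sigma(s)$ as $\beta\to0$, by the Abel limit for the chain on hubs. The lifetime has second moment $O(\beta^{-2})$, so discounting changes the expected total reward by $O(1)$. Hence $V^\sigma(s)/\Lambda\to g^\sigma(s)$.

By Cramer's rule, $V^\sigma(s)/\Lambda$ is a ratio of polynomials in $\beta$ of degree $O(n)$, with integer coefficients of polynomial bit length. Its limit therefore has polynomial bit length, and its distance from the limit is at most $2^{\mathrm{poly}(n)}\beta$ once $\beta\le2^{-\mathrm{poly}(n)}$. Choose $\beta$ accordingly. ∎

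#### A.2.2 Checking a code inside an MDP

Consider Boolean wires subject to constraints, each given by a list of allowed assignments to a few wires. For each constraint $C$, wire $w$ of $C$ and bit $b$, introduce a state $(C,w,b)$, called a *checker*. Its actions are the allowed assignments of $C$ with $w=b$.

To *assert* $w=b$ is to move to a uniformly random checker of the form $(C,w,b)$. To *follow* an assignment is to assert its value on a uniformly random one of its wires. In both constructions, every checker action follows its assignment with positive probability. The gates of a circuit are regarded as constraints. Given an input, the wire values it induces are called *true*.

**Lemma 5.** *There is $\delta\in(0,\frac12]$ such that, for every large power of two $m$, some circuit $E_m$ with $m$ inputs and $O(m)$ binary XOR gates has the following property. Fix an input and a policy. Once a false value of an input wire is asserted, at least $\delta m$ wires have their false value asserted with positive probability in the same round.*

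*Proof.* Let $U$ be the set of these wires. A valid assignment of an XOR gate that is false on one wire is false on another. So no gate has exactly one wire in $U$. In particular, if exactly one summand of an XOR sum belongs to $U$, then so does the sum.

There are constants $d_0,\delta_0>0$ such that, for every $l$, some binary $l\times2l$ matrix $H_l$ has between $2$ and $d_0$ ones per row and the following property. For each set $Y$ of at most $\delta_0l$ columns, at least $|Y|$ rows have exactly one $1$ in $Y$. This is the unique-neighbor property of random regular bipartite graphs (Sipser & Spielman, 1996), and it is vacuous for small $l$. Put $\delta=\min(\delta_0,1)/2$.

Define $E_m$ recursively with $4m$ distinct output wires. The outputs of $E_2$ are its two inputs and six gates computing their sum. For larger $m$, on input $x$, compute

$$y=H_{m/2}x,\qquad z=E_{m/2}(y),\qquad z'=H_mz,$$

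and output $(x,z,z')$. The size is $O(m)$.

We show by induction that a set $U$ that contains an input, and meets no gate in exactly one wire, contains at least $\delta m$ outputs. This is clear for $m=2$. Suppose $U$ contains fewer. Then it contains at most $\delta_0m/2$ wires of $x$, and hence some wire of $y$. By induction it contains at least $\delta m/2$ wires of $z$. It contains at most $\delta_0m$ of them, so it contains at least as many wires of $z'$. This is a contradiction. ∎

We identify an $m$-bit input with the integer it represents.

### A.3 The threshold is sharp

We prove Theorem 2. Let $\varepsilon'>0$ be sufficiently small in terms of $\varepsilon$.

**Constraints.** Take two copies $X,X'$ of $E_m$, with inputs $x,x'$. For each $0\le i<m$, add one constraint requiring

$$x_i'=x_i\oplus y_i,\qquad y_{i+1}=x_i\wedge y_i ,$$

where $y_0$ is the constant $1$. These constraints express $x'=x+1$.

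Choose $O(m)$ sets of wires of $E_m$, called *views*, each of constant size, such that any $\delta m$ wires meet at least a $1-\varepsilon'$ fraction of the views. The neighborhoods of an expander of sufficiently large constant degree have this property. In both $X$ and $X'$, add each view as a constraint that allows every assignment.

**The core.** The core consists of one hub and six copies of the checkers, indexed by $e\in\{0,\dots,5\}$, each with $m$ additional entry states. The hub chooses $e$, earns $e$, and moves to a uniformly random entry state of copy $e$. Action $b\in\{0,1\}$ at the $i$th entry state earns $6m2^ib$ and asserts $x_i=b$. If the entry actions spell $t$, these rewards sum to $6t+e$ in expectation.

Core states have boundedly many actions. We replace them by binary decision trees and duplicate actions to obtain exactly $q$. The core has $O(m)$ states.

**The pool.** The pool consists of six blocks $o\in\{1,\dots,6\}$. Each block has $D$ states of type $(v,\phi)$ for every view $v$ and every function $\phi:\{0,1\}^v\to\{0,\dots,q-1\}$. Action $a\in\{0,\dots,q-1\}$ at a pool state costs $\eta^{1-2a}$ and returns to the hub. The small number $\eta$ is chosen below.

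In copy $e$, blocks $o\le e$ are *attached* to $X'$ and the other blocks to $X$. Every checker action follows its assignment with probability $1/2$ and otherwise returns to the hub, with one modification. Before returning, a checker of view $v$ that chose $z$ draws a uniformly random pool state among those of view $v$. If this state has type $(v,\phi)$ and its block is attached to the checker's circuit, it is visited with probability $\eta^{2\phi(z)}$.

**Sizes.** Choose a power of two $m=\Theta(n)$ such that the core, and the pool with $D=1$, each have at most $\varepsilon'k$ states. Then take the least $D$ for which the pool size $n_p$ satisfies

$$(1-\varepsilon')\kappa_q\,n_p>k. \tag{6}$$

Thus $n_p\le k/((1-\varepsilon')\kappa_q)+\varepsilon'k$. For small $\varepsilon'$, there are fewer than $n$ states in total. Since $\kappa_q\ge1/4$, the core and one block together have at most $k$ states. Pad to $n-1$ states with states that move to the hub.

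**The sequence.** A block *stores* an integer if each of its states of type $(v,\phi)$ plays $\phi(z)$, where $z$ is the true assignment to $v$ on that input.

For $\theta=6t+e$ with $1\le t\le2^m-2$, define $\pi_\theta$ as follows. The hub chooses $e$. The core chooses true assignments for $x=t$, $x'=t+1$ wherever possible. Blocks $o\le e$ store $t+1$, and the others store $t$. Consecutive policies differ only in the core and one block. The expected pool cost per round is at most $\eta$, so the rate of $\pi_\theta$ lies in $[\theta-\eta,\theta]$.

**Nearby policies.** Let $d(\pi_\theta,\sigma)\le k$, and define attachment using the copy chosen by $\sigma$. Call a block *contradicted* if, with positive probability, a round of $\sigma$ asserts an input value of the attached circuit that disagrees with the integer stored in that block under $\pi_\theta$.

Suppose all six blocks are contradicted. By Lemma 5, for each block, at least a $1-\varepsilon'$ fraction of the views have a reachable checker whose chosen assignment $z'$ differs from the true assignment $z$. Exactly a $\kappa_q$ fraction of the functions satisfy $\phi(z')<\phi(z)$. By (6), one of the corresponding pool states still plays $\phi(z)$ under $\sigma$.

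This state is drawn by that checker with probability at least $2^{-\mathrm{poly}(n)}$, independently of $\eta$. It then causes expected cost $\eta^{2\phi(z')+1-2\phi(z)}\ge1/\eta$. Choose $\eta\le1/100$, of polynomial bit length, so that the resulting expected cost exceeds $6\cdot2^m$. Then $\sigma$ has negative rate.

Otherwise some block, storing $t_o\in\{t,t+1\}$, is not contradicted. If it is attached to $X$, the entry actions spell $t_o$. If it is attached to $X'$, all assertions about $x'$ agree with $t_o$. The values $x_i',y_i$ determine $x_i,y_{i+1}$, so by induction on $i$ all assertions about $x$ and $y$ agree with $x=t_o-1$. In either case the rate is at most $6(t+1)+5\le\theta+11$.

Apply Lemma 4 with $B=10$. In units of $\Lambda(n-1)/n$, every update increases $\mathcal J$ by at least $0.98$, while $G_k\le11.02$. The ratio exceeds $1/12$, and every non-absorbing state gains value. There are $6(2^m-2)$ policies, and each increase exceeds $1$. ∎

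### A.4 Exactly optimal improvement

We prove Theorem 3. Let $m$ be a large power of two. The small parameters $\eta$, $\omega$ and $p_i$ are fixed at the end of the construction.

#### A.4.1 The MDP

There are four identical regions, indexed by $P\in\mathbb Z_4$. Unspecified rewards are zero. Region $P$ contains the following states.

**Router.** The router $r_P$ is a hub. Its action *stay* starts a round in region $P$. Its action *pass* costs $1$ and starts a round in region $P-1$. A round in region $P$ first moves as follows:

- with probability $1/3$, to a uniformly random entry checker of $P$;
- with probability $1/3$, to a uniformly random clock of $P$;
- with a small probability, into a probe, described below;
- otherwise, to $r_P$.

**Checkers.** These are the checkers of $E_m$ and the entry checkers $e_0,\dots,e_{m-1}$. Action $b$ at $e_i$ is the one-wire assignment $x_i=b$ and earns the *counter reward* $3m2^i\omega b$. Every checker has two actions.

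A *pair* is a checker together with one of its actions, and each pair owns two leaves. The action follows its assignment with probability $\eta$ and otherwise moves to one of its two leaves uniformly. Let $c_t$ be the set of pairs whose assignment is true on input $t$.

**Leaves and clocks.** There are $m$ clocks. At a leaf or clock, action *in* moves to $r_P$. Action *out* costs $1$ and moves to $r_{P+2}$ from a leaf and to $r_{P+1}$ from a clock.

**Verifiers and selectors.** Fix a circuit of size $O(m)$ that computes the indicator of $c_{t+1}$ from $t$, with one output wire for each pair. We use multiplexer gates: each non-input wire $w$ has a control wire $u$ and two literals $\ell_0,\ell_1$ of earlier wires, and $w=\ell_u$. Such gates express AND, XOR and negation.

Each wire $w$ and bit $b$ has a *verifier* $[w=b]$, and we extend this notation to literals. For a non-input wire, action $a$ moves to $[u=a]$ or $[\ell_a=b]$ with equal probability. For an input wire, both actions at $[x_i=b]$ move like action $b$ at $e_i$, without reward.

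An input wire has one *selector*, whose action $b$ moves to $[x_i=b]$. Every other wire has two selectors $s_{w,0},s_{w,1}$, and action $b$ at $s_{w,a}$ moves to $[\ell_a=b]$. Selectors make these moves unless they forward a probe.

**Probes.** Region $P$ has a list of $M$ *slots*, ordered by the following groups. Slot $i$ has weight $p_i$.

| Group | One slot for each | Target action |
|---|---|---|
| (a) | clock of region $P-1$ | out |
| (b) | leaf of region $P+2$ | out |
| (c) | router $r_{P+1}$ | pass |
| (d) | selector and non-input verifier of region $P$ | see below |
| (e) | leaf of region $P+1$ | in |
| (f) | pair of region $P+1$ | the action of the pair |
| (g) | clock of region $P+1$ | in |

Group (d) lists the wires in topological order, with each wire's selectors before its verifiers. To *probe* a slot is to move to its state, which in (f) is the checker. Such a move earns $1$ if it enters another region.

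A round probes slot $i$ directly, with probability $p_i$, if the slot belongs to (a), (b), (c) or (g), or is an input selector. A selector of wire $w$ that occupies slot $i$ and plays $b$ forwards the probe to each of the following slots $j$, with probability $p_j/p_i$:

- the verifier $[w=b]$, if $w$ is not an input;
- each selector $s_{w',b}$ for which $w$ is the control of $w'$;
- if $b=1$ and $w$ is the output wire of a pair, that pair and its two leaves in region $P+1$.

Under any policy exactly one selector of each wire is probed, so slot $i$ is probed with probability $0$ or $p_i$.

Given an input $t$, a slot is *live* if it is probed when all selectors play the true values of their wires. The target of a live selector is that true value. The live verifiers are the true ones, and their target is the true value of the control. The live slots in (e) and (f) are those belonging to $c_{t+1}$.

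**Parameters.** Let $n_0=O(m)$ be the number of states, and put

$$\eta=\tfrac12(3m^2)^{-M},\qquad \theta=\Big(\frac{\eta}{3n_0}\Big)^{n_0},\qquad \omega=\frac{\theta}{3m2^m}.$$

Let $\theta_i=\omega/2$ in groups (a)–(e) and $\theta_i=1/3$ in groups (f) and (g). Define

$$p_1=\omega/m,\qquad p_{i+1}=\theta_ip_i/m^2\quad(1\le i\le M).$$

All these numbers have polynomial bit length, and every round ends almost surely. Every possible simple path without probing moves has probability at least $\theta$. A round collects at most $\theta\le\eta$ in counter reward. Finally,

$$\eta\sum_{i\in\mathrm{(f)}}p_i\le p_{M+1}. \tag{7}$$

#### A.4.2 The path

A region *holds* $t$ if its checkers play the actions in $c_t$ and exactly the leaves of the pairs in $c_t$ are in.

The path consists of phases $t=1,\dots,2^m-2$. In phase $t$, we renumber the regions so that region $t\bmod4$ is called $0$. At the start of the phase:

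- all routers stay;
- regions $0$ and $3$ hold $t$ and $t-1$, respectively, and their clocks are in;
- the clocks of regions $1$ and $2$ are out, and the leaves of region $1$ are out.

Go through the live slots of region $0$ in order, and switch each state to its target unless it already plays it. Then switch $r_1$ back to stay. This last switch is the *handover*. It produces the starting conditions of phase $t+1$, and the resulting policy belongs to that phase. Groups (a) and (g) each contribute $m$ switches.

To analyze phase $t$, put $\varphi(0)=0$ and $\varphi(P)=1$ for $P\ne0$. Define the *loss* of a round from $r_P$ to $r_Q$ as

$$\omega t-\text{reward}+\varphi(Q)-\varphi(P).$$

The rate of a recurrent class is $\omega t$ minus its average loss. The loss equals $\omega t$, minus the counter reward, plus a *charge* for each move between regions:

- A pass or an out move is charged $0$ if it enters region $0$, and $1$ or $2$ otherwise.
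- A probing move is charged $0$ if it leaves region $0$, and $-1$ or $-2$ otherwise.

In particular, every round has loss at most $5$.

#### A.4.3 Rates on and near the path

**Lemma 6.** *Every policy on the path has one recurrent class. The policy produced by the switch for slot $i$ in phase $t$ has rate at least $\omega t-O(mp_{i+1})$. The policy produced by the handover has rate greater than $\omega t+p_{M+1}$.*

*Proof.* A round in region $P$ can end at $r_P$ and, through slot (c), at $r_{P+1}$. Only $r_1$ can pass, so $r_0$ is reachable from every router.

Consider the policy after the switch for slot $i$. Some clock of region $3$ is out, and all clocks of region $2$ are out. Either $r_1$ passes or all clocks of region $1$ are out. So, from any router, a round in region $0$ starts within $O(m)$ rounds in expectation.

Call a round in region $0$ *exceptional* if it probes a slot after $i$, or if a probed checker follows its assignment. By (7), this has probability at most $3p_{i+1}$.

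In any other round, all charges are zero and the next round is again in region $0$. Indeed, the checkers, clocks and completed verifiers of region $0$ lead to $r_0$. So do completed slots of (a), (b) and (d), apart from forwarding. Completed slots of (c), (e), (f) and (g) lead to $r_1$, which passes. The expected counter reward of a round in region $0$ is at least $\omega t$. Hence the expected loss from one round in region $0$ until the next is $O(mp_{i+1})$, which proves the first bound.

Now consider the policy after the handover, keeping the numbering and losses of phase $t$. Let $p$ be the weight of slot (c), and let $\nu$ be the stationary distribution on routers.

A round in region $0$ has expected loss at most $0$. It ends at $r_0$ or $r_1$, and at $r_1$ with probability at least $p$. Region $1$ holds $t+1$, so a round there has expected loss at most $-\omega+O(p_1)$. It ends at $r_1$ unless it probes, which has probability at most $2p_1$. All clocks of regions $2$ and $3$ are out, so visits to these regions last $O(1)$ rounds in expectation.

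Thus $\nu_1\ge p\nu_0$ and $\nu_2+\nu_3=O(p_1\nu_1)$, which gives $\nu_1\ge p/3$. For large $m$, the average loss is at most $-\nu_1\omega/2\le-\omega p/6<-p_{M+1}$. ∎

Say that $\sigma$ *fails* a live slot if it does not play the target. We make one exception: a slot in (f) is not failed if both leaves of the action that $\sigma$ plays are in.

**Lemma 7.** *Let $\sigma$ be at distance less than $\delta m$ from a policy of phase $t$. Suppose that, under $\sigma$, $r_1$ passes or some clock of region $1$ is out. Then every recurrent class of $\sigma$ has rate at most $\omega t+p_{M+1}$. If $\sigma$ fails a live slot with index at most $i$, every such rate is at most $\omega t-m^2p_{i+1}/3$.*

*Proof.* Consider region $0$ or $3$, with truth defined by the integer it holds on the path. By Lemma 5, a false entry action or a false input verifier leads to at least $\delta m$ false pairs. Their leaves are out on the path, so one of these leaves is still out under $\sigma$. Its exit enters region $2$ or $1$ and is charged at least $1$.

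First ignore the contributions of probes. The expected counter reward is $\omega$ times the integer spelled by the entry actions, which is at most $\theta/2$. A false entry action in region $0$ or $3$ causes expected charge at least $\theta$. Hence a round in region $0$ has expected loss at least $0$, and a round in region $3$ has expected loss at least $\omega$.

A round in region $1$ or $2$ either begins with a charged pass or can reach a clock whose exit is charged. For region $1$ this follows from the hypothesis. For region $2$ it holds because $\sigma$ changes fewer than $m$ clocks. Such a round also has expected loss at least $\omega$.

Probes reduce these bounds by at most $6p_1\le\omega/2$ outside region $0$. In region $0$ they reduce the bound only through counter rewards, and so by at most $p_{M+1}$, by (7). The expected loss of a round is therefore at least

$$-p_{M+1}\ \text{ in region }0,\qquad \omega/2\ \text{ elsewhere}. \tag{8}$$

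This proves the first claim.

Since the weights decrease, we may assume that $i$ is the first failed live slot. All earlier live selectors play their targets, so a round in region $0$ probes slot $i$ with probability $p_i$. There are three cases.

- **Groups (a), (b), (c).** The round ends at $r_3$, at $r_2$, or at a staying $r_1$. The next round is outside region $0$ and has expected loss at least $\omega/2$.
- **Group (d).** The wrong action leads to a false verifier. Either action at a false non-input verifier leads to a false verifier of an earlier wire. A false input verifier is therefore reachable, and with it a charged leaf. The expected charge is at least $\theta\ge\omega/2$.
- **Groups (e), (f), (g).** With probability at least $1/3$, the probe reaches a leaf or clock of region $1$ that is out. Its exit is charged $1$.

Thus two consecutive rounds, the first in region $0$, have expected total loss at least $\theta_ip_i-2p_{M+1}$. By (8), the same holds if the first round is elsewhere. The average loss per round is at least

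$$\tfrac12\big(m^2p_{i+1}-2p_{M+1}\big)\ge m^2p_{i+1}/3 .\qquad∎$$

#### A.4.4 Proof of Theorem 3

Let $1\le k<\delta m$, let $\pi_\tau$ belong to phase $t$, and let $\sigma\ne\pi_{\tau+k}$ satisfy $d(\pi_\tau,\sigma)\le k$. We show that every recurrent class of $\sigma$ has smaller rate than $\pi_{\tau+k}$.

**Case 1: the next $k$ switches contain no handover.** Suppose $\sigma$ made $r_1$ stay and put all clocks of region $1$ in. This takes at least $m$ changes if group (g) has not begun, and at least $k+1$ changes if it has. Both exceed $k$, so Lemma 7 applies.

The next $k$ switches occur at distinct states. To avoid failing one of their slots, $\sigma$ must make that switch or, in group (f), change both leaves of the false action. Those leaves are out under $\pi_\tau$, belong to no live slot, and are different for different checkers. Avoiding all $k$ failures with at most $k$ changes would therefore force $\sigma=\pi_{\tau+k}$.

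Hence $\sigma$ fails a slot with index at most $i$, where $i$ is the slot of the last switch. For large $m$, the bound $\omega t-m^2p_{i+1}/3$ of Lemma 7 is smaller than the bound $\omega t-O(mp_{i+1})$ of Lemma 6.

**Case 2: the $j$th switch is the handover, with $j\le k$.** Since $k<m$, the earlier switches lie in group (g), and the later ones lie in group (a) of phase $t+1$. By Lemma 6, the rate of $\pi_{\tau+k}$ exceeds $\omega t+p_{M+1}$. If $\sigma$ satisfies the hypothesis of Lemma 7, we are done.

Otherwise $r_1$ stays and all clocks of region $1$ are in under $\sigma$. So $\sigma$ has made the first $j$ switches, and $d(\pi_{\tau+j},\sigma)\le k-j$. Since $\sigma\neq\pi_{\tau+k}$, we have $j<k$, and Case 1 applies from $\pi_{\tau+j}$.

Finally, take the largest power of two $m$ for which the construction has fewer than $n$ states, so that $m=\Theta(n)$. Pad to $n-1$ states with states that move to a router. Changes at the added states, or at the absorbing state, only use up budget and do not affect the argument.

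Apply Lemma 4 with $B$ so large that distinct values of $g^\sigma(s)$ differ by more than $8\cdot2^{-B}$. The strict inequalities between rates become strict inequalities between values at all non-absorbing states, and each switch increases $\mathcal J$ by more than $1$. The path has at least $m(2^m-2)$ switches, so the theorem holds for a sufficiently small $c>0$. ∎
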